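# A note on the price of aggregation in the multivariate exponential smoothing framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear forecast of a total generally uses all the series that make it up. We determine how much accuracy can be lost when the total is forecast one step ahead from a joint model of only $k$ linear aggregates, the total being one of them. The parameters are treated as known, and the aggregation weights may depend on them. The worst case is taken over all dimensions and all noise covariance matrices.

For simple exponential smoothing with uncorrelated level and observation noises, the worst relative excess mean squared error is exactly $1/3$ for $k=1$, at most $0.053$ for $k=2$, and $\exp(-(\pi+o(1))\sqrt{2k})$ as $k\to\infty$. For stochastic trends of order $d$ with uncorrelated noises, $2k$ is replaced by $2k/d$. If the two noises of the simple model have canonical correlations at most $\rho<1$, the loss is $\exp(-(2+o(1))\sqrt{\pi k\arccos\rho})$. For $\rho=1$ it is infinite for every $k$. For seasonal structural models we obtain the order of the exponent, but not its constant. The asymptotic upper bounds all follow from one theorem on vector moving averages, whose hypothesis concerns only the roots of their scalar aggregates.

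## 1 Introduction

A firm that sells thousands of items often needs a forecast of their total. Smoothing the total on its own is easy, but discards information. The full multivariate model keeps that information, but its size grows with the number of items. This note shows that there is an intermediate choice whose size does not depend on the number of items, and determines how large it has to be.

The starting point is the simple exponential smoothing model studied by Poloni and Sbrana (2014),
$$y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t,\qquad y_t\in\mathbb R^N,\tag{1}$$
where $(\eta_t,\epsilon_t)$ is white noise with covariance blocks $\Sigma_\eta,\Sigma_\epsilon,\Sigma_{\eta\epsilon}$. The *simple model* has $\Sigma_{\eta\epsilon}=0$. We also treat the two extensions that their paper leaves aside.

The first is the *$\rho$-correlated model*, which is (1) with
$$|u^T\Sigma_{\eta\epsilon}v|^2\le\rho^2\,(u^T\Sigma_\eta u)(v^T\Sigma_\epsilon v)\qquad\text{for all }u,v\in\mathbb R^N.$$

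The second is the general *structural model* (Harvey, 1989, Chapter 8). After a scalar differencing operator with $\Delta(0)=1$ is applied, it reads
$$z_t:=\Delta(L)y_t=\sum_{j=0}^J\phi_j(L)\,\xi_{j,t}.\tag{2}$$
Here $L$ is the lag operator, and the $\xi_j$ are mutually uncorrelated white noises with arbitrary covariance matrices $\Sigma_j\ge0$. The $\phi_j$ are fixed real scalar polynomials with $\phi_j(0)=1$. They have no zeros in the open unit disc and no common zero on the unit circle. We write $g_j(\zeta)=\phi_j(\zeta)\phi_j(1/\zeta)$.

Let $\zeta_1,\dots,\zeta_m$, with $m\ge1$, be the points of the unit circle at which some $\phi_j$ vanishes, and let $d_i$ be the largest multiplicity occurring at $\zeta_i$. Put
$$d=d_1+\dots+d_m,\qquad d_0=\max_i d_i .$$
The trend model of order $d$ has $\phi_j=(1-\zeta)^j$ for $j=0,\dots,d$. It is the simple model when $d=1$ and the local linear trend when $d=2$. The cubic spline model also has $d=d_0=2$. The basic structural model with seasonal period $p$ has $d=p+1$ and $d_0=2$.

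In all these models we require $F(\zeta)=\sum_h\mathbb E[z_tz_{t-h}^T]\zeta^h$ to be positive definite on the unit circle, with no bound on its condition number. There is then an invertible reduced form $z_t=\Psi(L)u_t$, where $\Psi$ is a matrix polynomial, $\Psi(0)=I$, and $F(\zeta)=\Psi(\zeta)\Sigma_u\Psi(1/\zeta)^T$. For (1), $\Delta(L)=1-L$ and $\Psi(\zeta)=I-\Theta\zeta$.

Fix a weight vector $w\ne0$. Forecasting $w^Ty_t$ one step ahead is the same as forecasting $w^Tz_t$. The error of a linear forecast is $a(L)^Tz_t$, where the *filter* $a$ is a vector power series with $a(0)=w$. Its variance is
$$\|a\|_F^2=\int a(\zeta)^TF(\zeta)\,\overline{a(\zeta)} .$$
Integrals written without a differential are averages over the unit circle. The optimal filter is $a_*=\Psi^{-T}w$, its error variance is $M_*=w^T\Sigma_uw$, and
$$\|a\|_F^2=M_*+\|a-a_*\|_F^2\qquad\text{whenever }a(0)=w.\tag{3}$$

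For a subspace $V\ni w$, let $M(V)$ be the infimum of $\|a\|_F^2$ over polynomial filters with coefficients in $V$. This is the error obtained by modelling jointly the aggregates $v^Ty_t$, for $v$ in a basis of $V$. These aggregates follow a smaller model of the same type. Define
$$M_k=\inf_{\dim V\le k}M(V),\qquad \Lambda_k=\sup\Big(\frac{M_k}{M_*}-1\Big).$$
The supremum is over all $N$, all $w$ and all covariance matrices allowed by the model. Thus $\Lambda_k$ is the price of keeping only $k$ aggregates. Our results are as follows.

| Model | Price of aggregation |
|---|---|
| Simple | $\Lambda_1=1/3$ and $\Lambda_2\le0.053$ |
| Trend of order $d$ | $\log\Lambda_k\sim-\pi\sqrt{2k/d}$ |
| Any structural model | $-\log\Lambda_k$ lies asymptotically between $\pi\sqrt{2k/d}$ and $\pi\sqrt{2k/d_0}$ |
| $\rho$-correlated, $\rho<1$ | $\log\Lambda_k\sim-2\sqrt{\pi k\arccos\rho}$ |
| $\rho$-correlated, $\rho=1$ | $\Lambda_k=\infty$ for all $k$ |

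Section 2 reviews earlier work, and Section 3 contains exact formulas. The aggregates for general models are constructed in Section 4. Matching upper and lower bounds are proved in Section 5. Section 6 gives worst-case examples, including a comparison with the bottom-up approach.

## 2 Literature review

The *top-down* approach forecasts the total from its own past, so its error is $M_1$. The *bottom-up* approach adds up univariate forecasts of the items. With known parameters neither can beat the full model, and conditions for equality go back to Tiao and Guttman (1980), Kohn (1982) and Lütkepohl (1987). Widiarta et al. (2009) and Sbrana and Silvestrini (2013) compare the two approaches for exponential smoothing at given parameter values.

Poloni and Sbrana (2014, 2015) make the full model easier to use by estimating it from scalar aggregates. We borrow from them the principle of controlling a vector moving average through its scalar aggregates, and ask how much of the full model is needed.

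Forecast reconciliation combines forecasts of given aggregates (Wickramasuriya et al., 2019; Nguyen et al., 2026), and Yang et al. (2024) prove that its error variance does not increase when aggregates are added. We know of no earlier determination of the worst-case distance from the full multivariate forecast.

The closest mathematical work concerns rational approximation and filter banks. Root-exponential rates originate with Newman (1964), and Stahl (2003) found the exact asymptotics for $x^\alpha$. The nodes that we use are of the type introduced by Ganelius (1976); see Herremans et al. (2023) for sectors. Errors expressed by Blaschke products are standard for fixed-pole filters (Heuberger et al., 2005). Related low-rank estimates appear in Beckermann and Townsend (2017) and in spectral filtering (Hazan et al., 2017; Rashidinejad et al., 2020).

For the simple model, which splits into uncorrelated scalar models with real roots, this work already suggests an upper bound of the form $e^{-c\sqrt k}$. Correlated models and local linear trend models do not split in general. Their roots can be complex, and estimates based on eigenvectors bring in condition numbers. What is new here is a relative error bound free of such constants, together with lower bounds that hold for every choice of aggregates. The roots of the scalar aggregates play a part similar to that of the numerical range in Crouzeix (2007).

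## 3 Closed-form results

We begin with the top-down approach. The maximum entropy problem below is familiar from robust prediction (Franke, 1985).

**Proposition 1.** *For a structural model,*
$$1+\Lambda_1=\sup\Big\{\exp\int\log\sum_jc_jg_j:\ c_j\ge0,\ \sum_jc_j=1\Big\}.$$
*For the simple model, $\Lambda_1=1/3$.*

*Proof.* Let $c_j=w^T\Sigma_jw$. Kolmogorov's formula gives $M_1=\exp\int\log\sum_jc_jg_j$. Every forecast error is the sum of $\sum_jw^T\xi_{j,t}$ and an uncorrelated term, so $M_*\ge\sum_jc_j$. This proves the upper bound.

Equality holds when there are $J+1$ series, $w$ is the vector of ones, and series $j$ consists of component $j$ alone, with noise variance $c_j$. This example may have singular $F$. Adding $\delta I$ to every $\Sigma_j$ makes $F$ positive definite and does not decrease any $M_k$, while $M_*$ converges to its original value as $\delta\to0$. Hence singular examples are allowed in lower bounds, here and below.

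In the simple model, the scalar filter $(1-\zeta/2)^{-1}$ has squared norm $4/3$ for both $g_0=1$ and $g_1=|1-\zeta|^2$. The supremum is therefore at most $4/3$. It is attained because $\frac13+\frac23|1-\zeta|^2=\frac43|1-\zeta/2|^2$ on the circle. ∎

For the simple model, the search for the best $k$ aggregates reduces to a search for $k$ numbers. Given distinct $\psi_1,\dots,\psi_k\in[0,1)$, set
$$B(\theta)=\prod_{j=1}^k\frac{\theta-\psi_j}{1-\psi_j\theta},\qquad e_B(\theta)=\frac{(1-\theta^2)B(\theta)^2}{1-B(\theta)^2}.$$

**Proposition 2.** *In the simple model, the best filter of the form*
$$a(\zeta)=\sum_{j=1}^k\frac{w_j}{1-\psi_j\zeta},\qquad \sum_jw_j=w,\tag{4}$$
*has error variance $M_*+w^Te_B(\Theta)\Sigma_uw$. Moreover,*
$$M_k=M_*+\inf_B\,w^Te_B(\Theta)\Sigma_uw .$$

The filter (4) smooths the aggregate $w_j^Ty_t$ with smoothing constant $1-\psi_j$ and adds the $k$ forecasts.

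*Proof.* Diagonalize $\Sigma_\eta$ and $\Sigma_\epsilon$ by a common congruence. In the new coordinates the series are uncorrelated, with spectra $\sigma_i|1-\theta_i\zeta|^2$ and $0\le\theta_i<1$. It suffices to treat one series, with $\sigma=w=1$. By continuity we may suppose that $\theta\notin\{0,\psi_1,\dots,\psi_k\}$.

Let $\mathcal L$ be the span of the functions $(1-\psi_j\zeta)^{-1}$ in the Hardy space $H^2$. As $a$ ranges over (4), the product $(1-\theta\zeta)a$ ranges over the functions $1+\zeta b$ with $b\in\mathcal L$ and $b(1/\theta)=-\theta$. The excess error is $\|b\|_{H^2}^2$.

The reproducing kernel of $\mathcal L$ has diagonal $(1-B(t)^2)/(1-t^2)$ at real $t$. Since $B(1/\theta)=1/B(\theta)$, the minimum excess is
$$\theta^2\,\frac{1-\theta^{-2}}{1-B(\theta)^{-2}}=e_B(\theta).$$

A filter (4) uses at most $k$ aggregates. Conversely, any $k$ aggregates follow a simple model of dimension at most $k$, and diagonalizing it shows that their optimal filter has the form (4). ∎

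**Corollary 3.** *In the simple model, $\Lambda_2\le0.053$. This bound is achieved with the fixed smoothing constants $2/19$ and $3/4$.*

*Proof.* Put $s=(1-\theta)/(1+\theta)\in(0,1]$. The values $\psi_1=17/19$ and $\psi_2=1/4$ correspond to $s_1=1/18$ and $s_2=3/5$, and
$$e_B=\frac{(s-s_1)^2(s-s_2)^2}{(s_1+s_2)(1+s)^2(s^2+s_1s_2)} .$$
On $[0,s_1]$ this function decreases from $3/59$. On $[s_2,1]$ it increases to a value below $0.0527$.

On $[s_1,s_2]$ we have $(s-s_1)(s_2-s)\le0.13(1+s)(s+0.18)$, because the difference of the two sides is a quadratic with negative discriminant. Also $(s+0.18)^2\le2(s^2+s_1s_2)$. Hence $e_B\le2(0.13)^2\cdot90/59<0.052$ there. ∎

## 4 Forecasting through a few aggregates

Consider now any real vector moving average of order at most $q$ with $F>0$ on the circle. For $v\in\mathbb C^N\setminus\{0\}$, the Fejér–Riesz theorem gives
$$f_v(\zeta):=v^TF(\zeta)\bar v=\sigma_v\,h_v(\zeta)\,\overline{h_v(1/\bar\zeta)},\qquad h_v(\zeta)=\prod_{l=1}^q(1-\theta_l\zeta),\quad|\theta_l|<1.$$
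We call the $\theta_l$ the *roots of the aggregate $v$*. Complex weights are used only in the analysis.

The following inequality replaces diagonalization. Outside the unit disc, the multivariate spectral factor dominates every scalar one.

**Lemma 4.** *For $|t|\ge1$ and $v\ne0$,*
$$\|\Sigma_u^{1/2}\Psi(t)^Tv\|\ge\sqrt{\sigma_v}\,|h_v(t)| .$$

*Proof.* Let $b(\zeta)=\Sigma_u^{1/2}\Psi(\zeta)^Tv$. On the circle, $\|b\|=\sqrt{\sigma_v}\,|h_v|$. Since $h_v$ has no zeros in the closed disc, the maximum principle gives $\|b\|\le\sqrt{\sigma_v}\,|h_v|$ there. We also have $f_v(t)=b(t)^T\overline{b(1/\bar t)}$. Therefore
$$\sigma_v|h_v(t)|\,|h_v(1/\bar t)|\le\|b(t)\|\,\|b(1/\bar t)\|\le\|b(t)\|\sqrt{\sigma_v}\,|h_v(1/\bar t)| .$$
Divide by $\sqrt{\sigma_v}\,|h_v(1/\bar t)|$. ∎

We next describe where the roots are allowed to lie. Let $\zeta_1,\dots,\zeta_m$ be distinct points of the circle, called *vertices*, with *angles* $\beta_i\in(0,\pi/2]$. We assume that these data are symmetric under conjugation. The map
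$$s_i(\zeta)=\frac{\zeta_i-\zeta}{\zeta_i+\zeta}$$
sends the disc to the right half-plane and $\zeta_i$ to $0$.

A compact subset $E$ of the closed disc, symmetric under conjugation, is *sectorial* if it meets the circle only at vertices and
$$\limsup_{E\ni\theta\to\zeta_i}|\arg s_i(\theta)|\le\frac\pi2-\beta_i\qquad\text{for each }i.$$
Thus $E$ stays at an angle of at least $\beta_i$ from the circle at $\zeta_i$. Let $\mathcal M(q,E)$ be the class of moving averages as above, of any dimension, all of whose aggregates have their roots in $E$.

Choose $0<\beta_i'<\beta_i$, equal at conjugate vertices, and put $\varphi_i=\pi/2-\beta_i'$. Take $\delta$ small, and then $R<1$ close to $1$. The union of the disc $|\zeta|<R$ and the sectors
$$\{|\arg s_i|<\varphi_i,\ 0<|s_i|<\delta\}$$
then contains all of $E$ except the vertices. Let $\gamma$ be its boundary, and let $\gamma^*=\{1/\bar\tau:\tau\in\gamma\}$.

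The domain $D$ enclosed by $\gamma^*$ contains the closed unit disc except the vertices, and it avoids the rays $\{r\zeta_i:r\ge1\}$. Since $\beta_i'<\beta_i$,
$$|1-\theta t|\ge c\,\min_i|t-\zeta_i|\qquad(\theta\in E,\ t\in\gamma^*).\tag{5}$$
In this section and the next, the positive constants $c$ and $C$ do not depend on $N$, $k$, $w$ or the covariance matrices.

**Proposition 5.** *Let $B$ be a finite Blaschke product of degree $k$, with real coefficients and $B(0)=0$. There is a space $\mathcal L$ of real scalar filters, of dimension at most $k$, with the following property. For every model in $\mathcal M(q,E)$ and every $w$, some filter $\tilde a$ with all its components in $\mathcal L$ satisfies $\tilde a(0)=w$ and*
$$\|\tilde a-a_*\|_F\le C\,M_*^{1/2}\int_\gamma\frac{|B(\tau)|}{\sqrt{1-|\tau|}}\,|d\tau| .\tag{6}$$

A filter with all its components in $\mathcal L$ uses at most $k$ aggregates.

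*Proof.* If $t\in\overline D$ and $|t|>1$, then $h_v(t)\ne0$ for all $v\neq0$. By Lemma 4, $\Psi(t)$ is invertible. Hence $a_*$ is holomorphic near $\overline D$.

Apply Lemma 4 with $v=a_*(t)$, for which its left side equals $M_*^{1/2}$. For $|\zeta|=1$ and $t\in\gamma^*$ other than a vertex, we obtain
$$f_{a_*(t)}(\zeta)^{1/2}\le M_*^{1/2}\Big|\frac{h_v(\zeta)}{h_v(t)}\Big|\le CM_*^{1/2}\prod_i\Big(1+\frac{|\zeta-\zeta_i|}{|t-\zeta_i|}\Big)^q .\tag{7}$$
The last step uses $|1-\theta\zeta|\le|1-\theta t|+|t-\zeta|$ and (5).

We cancel the growth in (7) with the kernel
$$K(\zeta,t)=\prod_i\left(\frac{2\sqrt{1-t/\zeta_i}}{\sqrt{1-t/\zeta_i}+\sqrt{1-\zeta/\zeta_i}}\right)^{2q},\qquad|\zeta|\le1,\ t\in D,$$
where the square roots are principal. The arguments of the two square roots in each denominator differ by at most $3\pi/4$. Thus $K$ is holomorphic in each variable, $K(\zeta,\zeta)=1$, and
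$$|K(\zeta,t)|\le C\prod_i\Big(1+\frac{|\zeta-\zeta_i|}{|t-\zeta_i|}\Big)^{-q}.\tag{8}$$

Define
$$\tilde a(\zeta)=B(\zeta)\sum_{t_0:\,B(t_0)=0}\ \operatorname*{Res}_{t=t_0}\frac{a_*(t)K(\zeta,t)}{B(t)(\zeta-t)} .$$
This is a combination of $k$ vectors, namely the values and derivatives of $a_*$ at the zeros of $B$, counted with multiplicity. Their scalar coefficients are bounded holomorphic functions of $\zeta$ that depend neither on the model nor on $w$. By symmetry, $\tilde a$ has real Taylor coefficients. We take for $\mathcal L$ the elements with real Taylor coefficients in the span of these $k$ functions.

For $\zeta$ in the closed disc other than a vertex, the residue theorem gives
$$a_*(\zeta)-\tilde a(\zeta)=\frac{B(\zeta)}{2\pi\mathrm i}\oint_{\gamma^*}\frac{a_*(t)K(\zeta,t)}{B(t)(t-\zeta)}\,dt .$$
In particular $\tilde a(0)=w$.

For fixed $\zeta$ on the circle, $v\mapsto f_v(\zeta)^{1/2}$ is a norm. By (7) and (8), the norm of $a_*(\zeta)-\tilde a(\zeta)$ is at most
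$$CM_*^{1/2}\int_{\gamma^*}\frac{|dt|}{|B(t)|\,|t-\zeta|}.$$
The average of $|t-\zeta|^{-2}$ over the circle is $(|t|^2-1)^{-1}$. Minkowski's inequality and the identity $1/|B(t)|=|B(1/\bar t)|$ now give (6). ∎

For model (1), a simple real zero $t_j$ of $B$ contributes the aggregate with weights $(I-t_j\Theta^T)^{-1}w$. It remains to place the zeros.

## 5 Asymptotic properties

The same family of nodes serves for the upper and the lower bounds. For $0\le\varphi<\pi$, let
$$G_\varphi(x)=\log\left|\frac{e^{x+\mathrm i\varphi}+1}{e^{x+\mathrm i\varphi}-1}\right|=\operatorname{artanh}\frac{\cos\varphi}{\cosh x}.$$
This function is even, is monotone on $(0,\infty)$, and decays like $e^{-|x|}$. Its derivative in $\varphi$ is $-\sin\varphi\cosh x/(\sinh^2x+\sin^2\varphi)$, which has integral $-\pi$. Since $G_{\pi/2}=0$,
$$I(G_\varphi):=\int_{\mathbb R}G_\varphi(x)\,dx=\pi\Big(\frac\pi2-\varphi\Big).$$

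**Lemma 6.** *Fix $\kappa>0$ and let $x_j=\kappa\sqrt j$ for $j=1,\dots,n$. The following bounds hold with $C$ depending only on $\kappa$ and $\varphi$.*

*(a) If $0<\varphi<\pi/2$ and $0\le x\le A\le x_n$, then*
$$\sum_jG_\varphi(x-x_j)\ge\frac{2x}{\kappa^2}I(G_\varphi)-C(1+Ae^{x-A}).$$

*(b) If $G=G_0$, or $G=G_0+G_\varphi$ with $0<\varphi<\pi$, then*
$$\sum_{j\ne i}G(x_i-x_j)\le\frac{2x_i}{\kappa^2}I(G)+C.$$

*Proof.* Compare each sum with
$$\int_0^nG(x-\kappa\sqrt\tau)\,d\tau=\frac2{\kappa^2}\int_0^{x_n}G(x-y)\,y\,dy .$$
For $G_\varphi$ with $\varphi\ne0$, the difference is bounded, because $G_\varphi$ has bounded variation. For $G_0$ and $x=x_i$, each term with $j\ne i$ is at most the integral over the unit interval adjacent to $j$ on the side of $i$. So that sum is at most the integral.

For (a), use $\int_{\mathbb R}G_\varphi(x-y)\,y\,dy=xI(G_\varphi)$. The range $y<0$ contributes a negative amount, and the range $y>A$ contributes at most $C(1+A)e^{x-A}$. For (b), use $G\ge0$ and $y\le x_i+|x_i-y|$. ∎

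**Theorem 7.** *Let $E$ be sectorial, and put $1/\beta=\sum_i1/\beta_i$. As $k\to\infty$,*
$$\frac{M_k}{M_*}-1\le\exp\big(-(2-o(1))\sqrt{\pi\beta k}\,\big),$$
*uniformly over $\mathcal M(q,E)$ and over $w$. The bound is achieved by applying to $k$ aggregates $k$ scalar filters that depend only on $q$, $E$ and $k$.*

*Proof.* For large $A$, put
$$\kappa_i^2=4\pi\beta_i',\qquad n_i=\lceil A^2/\kappa_i^2\rceil,\qquad r_{ij}=\exp(\kappa_i\sqrt j-A),$$
and let
$$B(\zeta)=\zeta^{\lceil C_0A\rceil}\prod_{i=1}^m\prod_{j=1}^{n_i}\frac{r_{ij}-s_i(\zeta)}{r_{ij}+s_i(\zeta)},$$
where $C_0$ is a large constant.

On the two arcs of $\gamma$ that end at $\zeta_i$, write $s_i(\tau)=e^{x-A\pm\mathrm i\varphi_i}$, with $x\le A$. There $1-|\tau|$ and $|d\tau/dx|$ are both comparable to $e^{x-A}$. For $x\ge0$, Lemma 6(a) gives
$$-\log|B(\tau)|\ge\frac x2-C(1+Ae^{x-A})+cC_0Ae^{x-A}\ge\frac x2-C .$$
For $x<0$ we use $|B|\le1$. These arcs therefore contribute at most $CAe^{-A/2}$ to the integral in (6). On the rest of $\gamma$ we have $|B|\le R^{C_0A}\le e^{-A}$.

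By (3) and (6), the relative excess error is at most $CA^2e^{-A}$. The degree of $B$ is
$$\frac{A^2}{4\pi}\sum_i\frac1{\beta_i'}+O(A).$$
Take $A$ as large as the constraint $\deg B\le k$ allows, and let $\beta_i'$ tend to $\beta_i$ sufficiently slowly as $k\to\infty$. ∎

To apply Theorem 7 we only need to locate the roots of scalar models.

**Lemma 8.** *A structural model is contained in a class $\mathcal M(q,E)$ with vertices $\zeta_i$ and angles $\pi/(2d_i)$. For $\rho<1$, the $\rho$-correlated model is contained in a class $\mathcal M(1,E)$ with the single vertex $1$ and angle $\arccos\rho$.*

*Proof.* In each case, let $E$ be the closure of the set of all roots of all aggregates. It is symmetric, since conjugating $v$ conjugates its roots. The conjugates of the nonzero roots are the zeros of $f_v$ in the punctured disc.

In a structural model, $f_v=\sum_jc_jg_j$ with $c_j\ge0$, not all zero. Near a point of the circle that is not a vertex, all the $g_j$ have positive real part, so $f_v\ne0$. Near $\zeta_i$,
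$$g_j=b_j(-s_i^2)^{m_j}(1+O(s_i)),\qquad b_j>0,\quad0\le m_j\le d_i .$$
Fix $\beta'<\pi/(2d_i)$. If $s_i$ is small and $\pi/2-\beta'\le|\arg s_i|\le\pi/2$, the arguments of the $g_j$ lie in an interval of length $2d_i\beta'+o(1)<\pi$. Again $f_v\ne0$.

In the correlated model, put $a^2=v^T\Sigma_\eta\bar v$, $b^2=v^T\Sigma_\epsilon\bar v$ and $X=b(1-\zeta)$, with $a,b\ge0$. Then
$$f_v(\zeta)=a^2-X^2/\zeta-\chi aX/\zeta+\bar\chi aX\qquad\text{for some }|\chi|\le\rho .$$
Take a sequence of zeros tending from inside to a point $\zeta'$ of the circle. Normalize so that $a^2+|X|^2=1$, and pass to a limit of $(a,X,\chi)$.

If $\zeta'\ne1$, then $-X/\zeta'=\bar X$, so the limit of $f_v$ is at least $1-\rho$. This is impossible. If $\zeta'=1$, the limiting equation forces $a>0$ and
$$X/a=-\mathrm i\operatorname{Im}\chi\pm\sqrt{1-(\operatorname{Im}\chi)^2}.$$
Since $\operatorname{Re}X\ge0$, we get $|\arg X|\le\arcsin\rho$, which is the claim. ∎

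We turn to lower bounds. In both examples the series are built to have many different time scales. If a filter uses fewer than $N$ aggregates, its $N$ components are linearly dependent, whereas those of the optimal filter are not.

**Lemma 9.** *For a structural model, $\Lambda_k\ge c\,k^{-2}\exp(-\pi\sqrt{2k/d_0})$.*

*Proof.* Relabel the components so that $\phi_1$ has a zero of order $d_0$ at a vertex where $\phi_0$ does not vanish. For $\lambda>0$, let $a_\lambda$ be the optimal scalar filter for the spectrum $g_1+\lambda g_0$, taken in the closure of the polynomials in $L^2(g_0+g_1)$. Its error variance is
$$\sigma(\lambda)=\exp\int\log(g_1+\lambda g_0)\ge1.$$
Optimality gives $\langle a_\lambda,b\rangle_{g_1+\lambda g_0}=\sigma(\lambda)b(0)$ for every real filter $b$. Applying this twice and subtracting,
$$(\lambda-\lambda')\langle a_\lambda,a_{\lambda'}\rangle_{g_0}=\sigma(\lambda)-\sigma(\lambda').$$

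The function $1/\sigma$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into the lower one. Any such function is a constant plus $\int_{[0,\infty)}(t+\lambda)^{-1}d\nu(t)$ for a positive measure $\nu$ (Schilling et al., 2012, Chapter 7). Hence
$$\langle a_\lambda,a_{\lambda'}\rangle_{g_0}=\sigma(\lambda)\sigma(\lambda')\int\frac{d\nu(t)}{(t+\lambda)(t+\lambda')},\tag{9}$$
where the case $\lambda=\lambda'$ follows by continuity.

Let $p(t)$ be the proportion of the circle on which $g_1<tg_0$. As $\lambda\to-t$ from above, $\arg\sigma(\lambda)\to\pi p(t)$, while $|\sigma(\lambda)|\le\sigma(|\lambda|)$. For small $t$ we have $ct^{1/(2d_0)}\le p(t)\le1/2$. Stieltjes inversion therefore gives, for some $t_0>0$,
$$d\nu(t)\ge c\,t^{1/(2d_0)}\,dt\qquad\text{on }(0,t_0).\tag{10}$$

Now set
$$N=k+1,\quad x_j=\pi\sqrt{2d_0j},\quad A=x_N,\quad r_j=\tfrac12e^{x_j-A},\quad\lambda_j=\frac{t_0r_j^2}{1-r_j^2}.$$
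Take $\Sigma_1=I$, $\Sigma_0=\operatorname{diag}(\lambda_j)$, all other covariances zero, and $w$ the vector of ones. Then $M_*=\sum_j\sigma(\lambda_j)\le CN$.

Suppose that $a=(a_1,\dots,a_N)^T$ uses at most $k$ aggregates. There is a unit vector $\alpha$ with $\sum_j\alpha_j\sqrt{\lambda_j}\,a_j=0$. By the Cauchy–Schwarz inequality,
$$\|a\|_F^2-M_*\ge\sum_j\lambda_j\|a_j-a_{\lambda_j}\|_{g_0}^2\ge\Big\|\sum_j\alpha_j\sqrt{\lambda_j}\,a_{\lambda_j}\Big\|_{g_0}^2 .$$
Insert (9) and (10), and substitute $t=t_0\tau^2/(1+\tau^2)$. Since
$$t+\lambda_j=\frac{t_0(\tau^2+r_j^2)}{(1+\tau^2)(1-r_j^2)},$$
we obtain
$$\|a\|_F^2-M_*\ge c\int_{\mathbb R}\Phi(\tau)^2W(\tau)\,d\tau,$$
where
$$\Phi(\tau)=\sum_j\frac{\alpha_j'r_j}{\tau^2+r_j^2},\qquad\alpha_j'=\alpha_j\sigma(\lambda_j)\sqrt{1-r_j^2},\qquad W(\tau)=|\tau|\min(1,|\tau|^{1/d_0}).$$

Choose $i$ with $\alpha_i^2\ge1/N$, and let
$$H(s)=\frac{4r_is}{(s+r_i)^2}\prod_{j\ne i}\frac{s-r_j}{s+r_j}.$$
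The Poisson formula for the right half-plane gives $\int_{\mathbb R}\Phi(\tau)H(\mathrm i\tau)\,d\tau=\pi\alpha_i'H(r_i)$. Rescaling $\tau$ by $r_i$ shows that $\int_{\mathbb R}|H(\mathrm i\tau)|^2W(\tau)^{-1}d\tau\le Cr_i^{-1/d_0}$. A second use of the Cauchy–Schwarz inequality yields
$$\|a\|_F^2-M_*\ge cN^{-1}r_i^{1/d_0}H(r_i)^2 .$$

Finally, Lemma 6(b) gives
$$-\log|H(r_i)|=\sum_{j\ne i}G_0(x_i-x_j)\le\frac{x_i}{2d_0}+C.$$
The excess error is therefore at least $cN^{-1}e^{-A/d_0}$. Divide by $M_*\le CN$. ∎

**Lemma 10.** *Let $0<\rho<1$ and $\arccos\rho<\beta'<\pi/2$. For the $\rho$-correlated model, $\Lambda_k\ge c\,k^{-2}\exp(-2\sqrt{\pi\beta'k})$.*

*Proof.* Put $\varphi=\pi/2-\beta'$, and choose $r_0\in(0,1)$ with $\sin\varphi\le\rho\sqrt{1-r_0^2}$. Set
$$n=\lceil(k+1)/2\rceil,\quad N=2n,\quad x_j=\sqrt{8\pi\beta'j},\quad A=x_n,\quad r_j=r_0e^{x_j-A}.$$
Take $w$ to be the vector of ones. Take $n$ uncorrelated bivariate blocks, where block $j$ has
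$$\Sigma_\eta=4r_j^2I,\qquad\Sigma_\epsilon=(1-r_j^2)I,\qquad\Sigma_{\eta\epsilon}=2r_j\sin\varphi\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The canonical correlations are at most $\rho$.

In the unitary basis $(1,\pm\mathrm i)/\sqrt2$, block $j$ of $F$ is diagonal. At $\zeta=e^{\mathrm i\omega}$ its entries are
$$4r_j^2+(1-r_j^2)|1-\zeta|^2\mp4r_j\sin\varphi\sin\omega=|1+s|^2\,|1-\theta\zeta|^2,$$
where $s=r_je^{\pm\mathrm i\varphi}$ and $\theta=(1-s)/(1+s)$. Denote these $N$ pairs by $(s_l,\theta_l)$. After a change of phases, all coordinates of $w$ equal $1$. The optimal filter then has components $(1-\theta_l\zeta)^{-1}$, and $M_*\le4N$.

Entry $l$ of the spectrum is at least $(1-|\theta_l|)^2$. As in Lemma 9, a filter that uses at most $k$ aggregates has excess error at least
$$\Big\|\sum_l\alpha_l\frac{1-|\theta_l|}{1-\theta_l\zeta}\Big\|_{H^2}^2$$
for some complex unit vector $\alpha$.

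Choose $l$ with $|\alpha_l|^2\ge1/N$, and suppose that it belongs to block $i$. The squared distance in $H^2$ from $(1-\theta_l\zeta)^{-1}$ to the span of the other kernels is given by their Blaschke product, and equals
$$\frac1{1-|\theta_l|^2}\prod_{l'\ne l}\left|\frac{s_l-s_{l'}}{s_l+\bar s_{l'}}\right|^2=\frac{\sin^2\varphi}{1-|\theta_l|^2}\exp\Big(-2\sum_{j\ne i}(G_0+G_{2\varphi})(x_i-x_j)\Big).$$
Here $I(G_0+G_{2\varphi})=2\pi\beta'$, so the exponential is at least $ce^{-x_i}$ by Lemma 6(b). Also $1-|\theta_l|\ge cr_i$. The excess error is thus at least $cN^{-1}e^{-A}$, where $A=2\sqrt{\pi\beta'N}$ and $N\le k+2$. Divide by $M_*$. ∎

The main result follows.

**Theorem 11.** *For every structural model,*
$$-\pi\sqrt{2/d_0}\le\liminf_{k\to\infty}\frac{\log\Lambda_k}{\sqrt k}\le\limsup_{k\to\infty}\frac{\log\Lambda_k}{\sqrt k}\le-\pi\sqrt{2/d}.$$
*In particular, if there is only one vertex, as in the simple, local linear trend and cubic spline models, then*
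$$\Lambda_k=\exp\big(-(\pi+o(1))\sqrt{2k/d}\,\big).$$
*For the $\rho$-correlated model with $0\le\rho<1$,*
$$\Lambda_k=\exp\big(-(2+o(1))\sqrt{\pi k\arccos\rho}\,\big).$$

*Proof.* Theorem 7 and Lemma 8 give the upper bounds, with $\beta=\pi/(2d)$ and $\beta=\arccos\rho$ respectively. Lemma 9 gives the lower bound for structural models, which includes the case $\rho=0$. For $\rho>0$, let $\beta'$ decrease to $\arccos\rho$ in Lemma 10. ∎

**Remark 12.** The scalar filters of Theorem 7 can be normalized so that $\ell_1(0)=1$ and $\ell_j(0)=0$ for $j\ge2$. The forecast error is then
$$\ell_1(L)w^Tz_t+\sum_{j=2}^k\ell_j(L)w_j^Tz_t .$$
Since the $\ell_j$ are known in advance, finding the best weights $w_2,\dots,w_k$ is a linear least squares problem with $N(k-1)$ unknowns. The lower bounds allow the filters to depend on the parameters too. In the cases where the bounds match, that freedom does not improve the exponent.

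## 6 Top-down vs. bottom-up: some worst-case examples

In the simple model, the top-down forecast is within a factor $4/3$ of the optimum. The bottom-up forecast has no such guarantee, even when all correlations are nonnegative. Let $w=\mathbf 1$ be the vector of ones, and let $M_{\rm BU}$ be the error variance of the sum of the $N$ optimal univariate forecasts.

**Proposition 13.** *Consider the simple model. If $\Sigma_\eta$ and $\Sigma_\epsilon$ have nonnegative entries, then $M_{\rm BU}/M_*\le2+\sqrt N/4$. The supremum of this ratio over such models is asymptotic to $\sqrt N/4$. Without the sign restriction, the ratio is unbounded already for $N=2$.*

*Proof.* Let $a_i^2$ and $b_i^2$ be the diagonal entries of $\Sigma_\eta$ and $\Sigma_\epsilon$, and let $X$ and $Y$ be the sums of all their respective entries. The root of series $i$ satisfies $b_i/a_i=\sqrt{\theta_i}/(1-\theta_i)$. This implies $\theta_i^2/(1-\theta_i^2)\le b_i/(2a_i)$, and hence
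$$\frac1{1-\theta_i\theta_j}\le1+\frac12\sqrt{\frac{b_ib_j}{a_ia_j}} .$$

The level noise contributes $\sum_{i,j}(\Sigma_\eta)_{ij}/(1-\theta_i\theta_j)$ to $M_{\rm BU}$. By the Cauchy–Schwarz inequality and $0\le(\Sigma_\eta)_{ij}\le a_ia_j$, this is at most
$$X+\tfrac12\sqrt X\sum_ib_i\le X+\tfrac12\sqrt{NXY}.$$
The observation noise contributes at most $2Y$, since each filter $(1-\zeta)/(1-\theta_i\zeta)$ has squared $H^2$ norm at most $2$. The upper bound now follows from $M_*\ge X+Y$.

For sharpness, take $\Sigma_\eta=N^{-1}\mathbf 1\mathbf 1^T+\delta I$ and $\Sigma_\epsilon=\operatorname{diag}(1,\dots,1,0)+\delta I$, and let $\delta\to0$. In the limit the last series reveals the common level, so $M_*\to2N-1$. The other series have $1-\theta_i\sim N^{-1/2}$. Their level noise alone contributes $(\frac12+o(1))N^{3/2}$ to $M_{\rm BU}$.

For the last claim, take $\Sigma_\eta=\delta^2I$ and $\Sigma_\epsilon=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]+\delta^2I$. Then $M_*=O(\delta^2)$, while $M_{\rm BU}\ge2\delta^2/(1-\theta_1^2)\sim\delta$. ∎

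One might hope to replace the aggregates of Theorem 11 by subtotals over product families. In the worst case this brings no gain over the top-down approach, even if the best grouping is selected.

**Proposition 14.** *Fix $N\ge2$, $w\ne0$, and a finite nonempty family $\mathcal V$ of proper subspaces of $\mathbb R^N$ containing $w$. Over simple models, the supremum of $\min_{V\in\mathcal V}M(V)/M_*$ is $4/3$.*

*Proof.* The upper bound is Proposition 1. Choose $v$ outside every $V\in\mathcal V$, and complete $w,v$ to a basis. Let the first two aggregates in this basis follow a bivariate model with $M_1/M_*$ close to $4/3$. Let the other aggregates be uncorrelated with them, with both covariance matrices equal to $\lambda I$.

On each $V\in\mathcal V$, the coordinate along $v$ is a linear function of the last $N-2$ coordinates. If a filter has coefficients in $V$ and error variance at most $2M_1$, those coordinates have $H^2$ norm $O(\lambda^{-1/2})$. The same then holds for its coordinate along $v$. Hence $M(V)\to M_1$ as $\lambda\to\infty$. ∎

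The last example shows that the restriction $\rho<1$ cannot be removed.

**Proposition 15.** *For $\rho=1$, $\Lambda_k=\infty$ for every $k$.*

*Proof.* Every vector moving average of order one has the form (1), with $\epsilon_t=\Theta u_t$ and $\eta_t=(I-\Theta)u_t$.

Let $N=k+1$ and $z_{j,t}=e_{j,t-1}-e_{j-1,t}$, where $e_1,\dots,e_{N-1}$ are uncorrelated standard white noises and $e_0=e_N=0$. The kernel of the form $v\mapsto v^TF(\zeta)\bar v$ is spanned by $(1,\zeta,\dots,\zeta^{N-1})^T$. For $w=(1,0,\dots,0)^T$ this vector is a filter, so $M_*=0$.

Let the columns of $U$ be an orthonormal basis of a hyperplane containing $w$. The kernel vector lies in its complexification for only finitely many $\zeta$. Thus $\det(U^TFU)$ is a nonzero trigonometric polynomial of degree at most $k$. Its geometric mean is at least $4^{-k}$ times the modulus of its largest coefficient, and by compactness this is bounded away from zero uniformly in $U$.

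By the multivariate Kolmogorov formula, this geometric mean is the determinant of the innovation covariance of $U^Tz_t$. That covariance is also bounded above, so its smallest eigenvalue is bounded away from zero. Hence $M_k>0$.

Finally, add white noise with covariance $\delta I$. Then $F$ is positive definite, $M_k$ does not decrease, and $M_*\le N\delta$. Let $\delta\to0$. ∎

## 7 Conclusions

To forecast a given total in a trend model of order $d$ with relative excess error at most $\varepsilon$, the number of aggregates that is necessary and sufficient in the worst case is
$$\Big(\frac d{2\pi^2}+o(1)\Big)\log^2\frac1\varepsilon\qquad\text{as }\varepsilon\to0 .$$
This number depends neither on the number of series nor on their covariance matrices. For simple exponential smoothing, the total alone loses at most one third, and one further well-chosen aggregate reduces the loss to at most 5.3%.

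Correlation between the level and observation noises multiplies the required number of aggregates asymptotically by $\pi/(2\arccos\rho)$. When perfect correlation is allowed, no number independent of the dimension suffices.

These results concern linear forecasts with known parameters. They do not include the error of estimating the weights, although Remark 12 reduces that task to a linear regression. The exact constant in the exponent for seasonal models remains open: Theorem 11 only places it between $\pi\sqrt{2/d}$ and $\pi\sqrt{2/d_0}$.
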